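# Solution of linear ill-posed problems using arbitrary dictionaries: optimal remainders without compatibility conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pensky (2016) proved a sharp oracle inequality for the Lasso solution of a linear inverse problem under a compatibility condition. Later work replaced this condition by a sparse eigenvalue condition. Both remainders blow up for coherent dictionaries.

We remove these conditions and determine which remainders can be attained. For remainders that depend on the operator only through the norms of the inverted dictionary functions, a Bernstein-type inequality is necessary and sufficient up to constants. For sparse remainders at confidence $1-2p^{-\tau}$, our upper and lower bounds differ by the factor $2(1+1/\tau)(1+o(1))$ for every dictionary. For a fixed operator we give a weaker sufficient condition and show that it is necessary for a strengthened oracle inequality.

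We also construct a polynomial-time estimator. Up to absolute constants, it satisfies Pensky's inequality for all cone apertures at once, as well as a bound involving no compatibility constant. For Laplace deconvolution with an exponential kernel, we obtain a remainder independent of the size and coherence of the dictionary, with a nearly matching lower bound.

**AMS Subject Classification:** Primary 62G05. Secondary 62C20.

## 1 Introduction

We study the recovery of $f$ from

$$y=Qf+\sqrt\epsilon\,\eta. \tag{1.1}$$

Here $Q:\mathcal H_1\to\mathcal H_2$ is a known bounded operator between separable real Hilbert spaces, $\epsilon$ is known, and $\eta$ is Gaussian white noise. The solution is sought in the span of a dictionary $\varphi_1,\dots,\varphi_p$ of unit vectors.

Pensky [22] proposed to solve $Q^*\psi_j=\varphi_j$, estimate $\langle f,\varphi_j\rangle$ by $\langle y,\psi_j\rangle$, and run the Lasso with weights $\nu_j=\|\psi_j\|$. Let $\mu>1$, $\tau>0$, $\alpha_0^2=2\epsilon(\tau+1)\log p$ and $f_{\mathbf t}=\sum_jt_j\varphi_j$. Theorem 2 of [22] states that, with probability at least $1-2p^{-\tau}$,

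$$\|\hat f-f\|^2\le\inf_{\mathbf t,J}\Big\{\|f_{\mathbf t}-f\|^2+\frac{4(\mu+1)\alpha_0}{\mu-1}\sum_{j\notin J}\nu_j|t_j|+\frac{4\mu^2\alpha_0^2}{(\mu-1)^2\kappa^2(\mu,J)}\sum_{j\in J}\nu_j^2\Big\}, \tag{1.2}$$

where the compatibility constant $\kappa(\mu,J)$ is assumed positive.

The closest subsequent result is due to Abramovich, De Canditiis and Pensky [1]. They aggregate all models of size at most $s$ and obtain the remainder $5\alpha_0^2\sum_{j\in J}\nu_j^2/\lambda_{\min}(2s)$, where $\lambda_{\min}(2s)$ is a sparse eigenvalue. Gupta and Pensky [15] use random dictionaries. Juditsky and Nemirovski [16] give numerically computable bounds without design assumptions, for exactly sparse signals in a known compact set. In direct regression, Lasso bounds were refined in [3, 4, 11], and aggregation needs no condition on the dictionary [23]. Section 3 shows that in an inverse problem, by contrast, coherence has a cost that no estimator can avoid.

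Our aim is to determine this cost and to improve (1.2) accordingly.

- Theorem 1 characterizes, for every dictionary, the remainders attainable for all operators with $\|\psi_j\|\le\nu_j$. The remainders of [22] and [1] are of this kind. The lower bound covers all estimators.
- Theorem 2 treats a fixed operator and uses the whole covariance of the noise. Its converse concerns estimators that also control the cost of the models they use.
- Theorem 3 improves (1.2) in polynomial time. In particular, $(1-1/\mu)\kappa(\mu,J)$ is replaced by $\kappa(1,J)$ for sparse comparators, and the whole remainder can be replaced by a Gaussian width bound that is always finite.

We build on several known ideas. Our estimator is a form of Q-aggregation [10], written with the quadratic envelope of [6]. The condition in Theorem 2 is related to risk hulls [7] and offset complexities [18]. The two-point bound follows the modulus of continuity method [12]. Bernstein inequalities for dictionaries are studied in [14], and atomic norms and widths of descent cones in [8, 21]. The polynomial-time procedure uses sample cloning [19] and a penalty of Goldenshluger–Lepski type [13]. For related uses of the Lasso path in direct regression, see [2, 9].

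Section 2 fixes notation and Section 3 gives a motivating example. Section 4 contains the two characterizations, and Section 5 compares the first with earlier conditions. Section 6 presents the polynomial-time estimator and Section 7 treats Laplace deconvolution. A discussion follows in Section 8, and the proofs are collected in Section 9.

## 2 Notations

- $\mathcal P=\{1,\dots,p\}$, $\mathcal L_J=\operatorname{Span}\{\varphi_j:j\in J\}$ and $\mathcal L=\mathcal L_{\mathcal P}$. The projection of $f$ on $\mathcal L_J$ is $f_J$.
- $\Phi$ is the Gram matrix of the dictionary and $\lambda_+$ is its least positive eigenvalue. The minimum of $\|f_{\mathbf t}\|^2$ over unit vectors $\mathbf t$ with $\|\mathbf t\|_0\le m$ is $\lambda_{\min}(m)$.
- Given positive weights $\nu_j$, put $\Upsilon=\operatorname{diag}(\nu_j)$ and $\mathcal J(\mu,J)=\{\mathbf d:\|(\Upsilon\mathbf d)_{J^c}\|_1\le\mu\|(\Upsilon\mathbf d)_J\|_1\}$. For $\mu\ge1$ and $J\ne\emptyset$,
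$$\beta_\mu(J)=\sup_{0\ne\mathbf d\in\mathcal J(\mu,J)}\frac{\|(\Upsilon\mathbf d)_J\|_1}{\|f_{\mathbf d}\|}\in(0,\infty],\qquad \kappa^2(\mu,J)=\frac{\sum_{j\in J}\nu_j^2}{\beta_\mu^2(J)}.$$
- $N(u)=\min\{\|\Upsilon\mathbf t\|_1:f_{\mathbf t}=u\}$ is the weighted atomic norm on $\mathcal L$.
- Throughout, $0<\delta<1/2$, and $q_\delta$ is the upper $\delta$-quantile of the standard normal law. The letter $C$ denotes an absolute constant unless stated otherwise.

## 3 The price of a coherent dictionary

Let $e_1,e_2$ be orthonormal, let $\vartheta>0$ be small, and put $\varphi_\pm=e_1\cos\vartheta\pm e_2\sin\vartheta$. If $Qe_1=e_1$ and $Qe_2=e_2\sin\vartheta$, then $\|\psi_\pm\|\le\sqrt2$. The one-term signals $f_\pm=\sqrt\epsilon\,\varphi_\pm/\sin^2\vartheta$ satisfy

$$\|Q(f_+-f_-)\|=2\sqrt\epsilon,\qquad\|f_+-f_-\|=2\sqrt\epsilon/\sin\vartheta.$$

They cannot be distinguished reliably. Every estimator therefore has risk of order at least $\epsilon/\vartheta^2$ at one of them, although an oracle knowing the atom has risk at most $2\epsilon$. So the compatibility constant cannot simply be deleted from (1.2).

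Nor is it the right quantity. Add $e_2$ to the dictionary and require all three inverse images to have norm at most $\sqrt2$. Then every signal in the plane can be estimated with risk $O(\epsilon)$, while $\kappa^2$ at $\varphi_\pm$ and $\lambda_{\min}(2)$ remain $O(\vartheta^2)$. What has changed is $N(e_2)$, which has dropped from order $1/\vartheta$ to order one. The relevant feature is the atomic norm of the difference of two competing solutions.

## 4 Optimal solution of a general linear inverse problem

Our only standing assumption is the basic one of [22].

**(A0)** There exist $\psi_j\in\mathcal H_2$ with $Q^*\psi_j=\varphi_j$ and $\|\psi_j\|\le\nu_j$.

Let $\mathcal Q(\nu)$ be the class of bounded operators on $\mathcal H_1$, with any target space, that satisfy **A0**. The proofs in [22] and [1] apply throughout this class.

For $u\in\mathcal L$, let $\psi u$ be the unique solution of $Q^*\psi u=u$ in the closure of the range of $Q$. The map $\psi$ is linear and $\|\psi u\|\le N(u)$. Define $z\in\mathcal L$ by $\langle z,u\rangle=\langle y,\psi u\rangle$. Then

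$$z=f_{\mathcal P}+\sqrt\epsilon\,\zeta,\qquad\langle\zeta,u\rangle=\eta(\psi u).$$

A *remainder* is any function $R:\mathcal L\to[0,\infty]$ that is not identically infinite. Put

$$\mathcal O_R(f)=\inf_{g\in\mathcal L}\{\|g-f\|^2+R(g)\}.$$

We call $R$ *attainable* for $Q$ if some estimator satisfies

$$\mathbb P_f\big(\|\hat f-f\|^2\le\mathcal O_R(f)\big)\ge1-\delta\quad\text{for all }f\in\mathcal H_1. \tag{4.1}$$

The estimator may be randomized and may depend on $Q,R,\epsilon,\delta$. Inequality (1.2) has this form.

The quadratic envelope of $R$ is

$$\bar R(u)=\sup_{h\in\mathcal L}\{\mathcal O_R(h)-\|u-h\|^2\},\qquad u\in\mathcal L.$$

The definition gives $0\le\bar R\le R$ and $\mathcal O_{\bar R}=\mathcal O_R$. Expanding the squares shows that $\bar R+\|\cdot\|^2$ is the closed convex envelope of $R+\|\cdot\|^2$. For $0<\theta<1$ we can therefore define

$$\hat f_\theta=\arg\min_{u\in\mathcal L}\{\|u-z\|^2+\theta\bar R(u)\}, \tag{4.2}$$

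the unique minimizer of a closed strongly convex function.

The following Bernstein-type condition replaces compatibility. It constrains the remainder rather than the dictionary.

**(B($\alpha$))** For all $g,g'\in\mathcal L$,
$$4\alpha N(g-g')\le\|g-g'\|^2+R(g)+R(g').$$

**Theorem 1.** *Let the dictionary, the weights and the remainder be arbitrary.*

*(i) If $R$ satisfies* **B**$(\sqrt\epsilon\,q_{\delta/(2p)})$*, then $\hat f_{1/2}$ satisfies (4.1) for every $Q\in\mathcal Q(\nu)$.*

*(ii) If $R$ is attainable for every $Q\in\mathcal Q(\nu)$, then $2R$ satisfies* **B**$(\sqrt\epsilon\,q_\delta)$.

For $\delta=2p^{-\tau}$, the ratio $q^2_{\delta/(2p)}/q_\delta^2$ tends to $1+1/\tau$ as $p\to\infty$.

For a particular operator, the correlations of the noise can allow a much smaller remainder. They are captured by the next condition.

**(H($\epsilon,\delta$))** For each $m$ with $R(m)<\infty$, with probability at least $1-\delta$,
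$$2\sqrt\epsilon\,\langle\zeta,g-m\rangle\le\|g-m\|^2+R(g)+R(m)\quad\text{for all }g\in\mathcal L.$$

**Theorem 2.** *Fix any dictionary and any operator satisfying* **A0**.

*(i) Under* **H**$(4\epsilon,\delta)$*, the estimator $\hat f_{1/2}$ satisfies (4.1). Under* **H**$(16\epsilon,\delta)$*, the estimator $\hat f=\hat f_{3/4}$ satisfies*

$$\mathbb P_f\big(\|\hat f-f\|^2+\tfrac12\bar R(\hat f)\le\mathcal O_R(f)\big)\ge1-\delta\quad\text{for all }f\in\mathcal H_1. \tag{4.3}$$

*(ii) If $\delta\le1/8$ and some $\mathcal L$-valued estimator satisfies (4.3), then* **H**$(\epsilon/25,\delta)$ *holds.*

Thus **H** characterizes (4.3) for each operator, up to an absolute factor in the noise level and with no logarithmic loss.

**Remark 1 (The additional term).** For a convex combination $u=\sum\pi_kg_k$, one has $\bar R(u)\le\sum\pi_k\{R(g_k)+\|g_k-u\|^2\}$. So (4.3) charges an aggregate at most half the cost and spread of its components.

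Part (ii) fails without this term. Take $Q=I$ on $\mathcal L=\mathbb R^p$, $\epsilon=1$ and $\delta=1/8$. Let $R$ equal $r$ on the unit ball and $\infty$ elsewhere, so that $\mathcal O_R(f)\ge\|f\|^2-2\|f\|+r$. For $c=p^{-1/3}$, with probability at least $7/8$,
$$\|cz-f\|^2\le(1-c)\|f\|^2+4\|f\|+16c^2p.$$
Hence $r=25p^{1/3}$ is attainable, whereas **H**$(1/25,1/8)$ at $m=0$ requires $r$ of order $\sqrt p$.

## 5 Discussion of the Bernstein condition

For a family $\mathcal M$ of subsets of $\mathcal P$ and numbers $r(J)\ge0$, consider

$$\|\hat f-f\|^2\le\min_{J\in\mathcal M}\{\|f_J-f\|^2+r(J)\}. \tag{5.1}$$

This corresponds to $R(g)=\min\{r(J):J\in\mathcal M,\ g\in\mathcal L_J\}$. Define the finite constants

$$\Gamma(J)=\sup\{N^2(d):d\in\mathcal L_J,\ \|d\|\le1\}.$$

**Corollary 1.** *For (5.1) to be attainable for all $Q\in\mathcal Q(\nu)$, it is sufficient that*
$$r(J)+r(J')\ge4\epsilon q^2_{\delta/(2p)}\,\Gamma(J\cup J')\quad\text{for all }J,J'\in\mathcal M,$$
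*and it is necessary that*
$$r(J)+r(J')\ge2\epsilon q^2_{\delta}\,\Gamma(J\cup J')\quad\text{for all }J,J'\in\mathcal M.$$
*In particular, let $\delta=2p^{-\tau}$ and $\Gamma^*=\max_{|J|\le2s}\Gamma(J)$. The best constant remainder $r^*$ for models of size at most $s$ satisfies*
$$(2\tau-o(1))\,\epsilon\,\Gamma^*\log p\le r^*\le4(\tau+1)\,\epsilon\,\Gamma^*\log p$$
*as $p\to\infty$, uniformly over dictionaries, weights and $s$.*

One explicit choice improves on both earlier sparse bounds at once, up to an absolute factor. Put

$$\Gamma_s(J)=\sup\{N^2(f_{\mathbf d}):\mathbf d\in\mathcal J(1,J),\ \|\mathbf d_{J^c}\|_0\le s,\ \|f_{\mathbf d}\|\le1\}.$$

**Lemma 1.** *Let $\delta=2p^{-\tau}$ and $\mathcal M=\{J:1\le|J|\le s\}$. Then $\hat f_{1/2}$ attains (5.1) with the finite remainder $r(J)=4\alpha_0^2\Gamma_s(J)$. Moreover,*
$$\Gamma_s(J)\le\frac{4\sum_{j\in J}\nu_j^2}{\max\{\kappa^2(1,J),\ \lambda_{\min}(2s)\}}.$$

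The gain can be arbitrarily large. For the three-element dictionary of Section 3, $\Gamma_s(J)$ stays bounded as $\vartheta\to0$.

## 6 Solution in polynomial time

Computing (4.2) may require a search over all models. We now apply it to a short list of Lasso fits instead. Put

$$\chi=\|Q\|\Big(\sum_j\nu_j^2/\lambda_+\Big)^{1/2},\qquad\alpha_1=2\sqrt{\epsilon\log(8p/\delta)},$$
$$K=\lceil\log_2(12\chi^2\alpha_1/\sqrt\epsilon)\rceil,\qquad\rho=2\sqrt{\epsilon\log(4K/\delta)}.$$

1. Simulate an independent copy $\zeta'$ of $\zeta$. Set $z_1=z+\sqrt\epsilon\,\zeta'$ and $z_2=z-\sqrt\epsilon\,\zeta'$.
2. For $k=1,\dots,K$ and $\lambda_k=2^k\sqrt\epsilon/\chi$, compute the weighted Lasso fit
$$u_k=\arg\min_{u\in\mathcal L}\{\|u-z_1\|^2+2\lambda_kN(u)\}.$$
3. With $n(d)=\min\{\rho\|\psi d\|,\alpha_1N(d)\}$, compute
$$r_k=\max_{l\ge k}\{4n(u_l-u_k)-\|u_l-u_k\|^2\}\ge0.$$
4. Output $\tilde f=\sum\hat\pi_ku_k$, where $\hat\pi$ minimizes over the simplex
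$$\Big\|\sum_k\pi_ku_k-z_2\Big\|^2+\sum_k\pi_k\big(\|u_k-z_2\|^2+r_k\big).$$

This takes $K$ Lasso fits, at most $K^2$ linear programs and one convex quadratic program. The number $K$ is logarithmic in the condition number $\chi$.

For $g\in\mathcal L\setminus\{0\}$, let $T(g)$ be the set of unit vectors $(u-g)/\|u-g\|$ with $u\ne g$ and $N(u)\le N(g)$. Define

$$w(g)=\mathbb E\sup_{d\in T(g)}|\eta(\psi d)|,\qquad v(g)=\sup_{d\in T(g)}\|\psi d\|,\qquad\gamma(g)=\sup_{d\in T(g)}N(d).$$

All three are finite, and $v\le\sqrt{\pi/2}\,w$.

**Theorem 3.** *Assume only* **A0***. For every $f$, with probability at least $1-\delta$,*

$$\|\tilde f-f\|^2\le\inf_{g\ne0}\Big\{\|g-f\|^2+C\epsilon\min\Big[w^2(g)+v^2(g)\log\frac K\delta,\ \gamma^2(g)\log\frac p\delta\Big]\Big\}, \tag{6.1}$$

*and, writing $\mu'=(\mu+1)/(\mu-1)$,*

$$\|\tilde f-f\|^2\le\inf_{\mu>1,\ \mathbf t,\ J\ne\emptyset}\big\{\|f_{\mathbf t}-f\|^2+C\mu'\alpha_1\|(\Upsilon\mathbf t)_{J^c}\|_1+C(\mu'\alpha_1\beta_\mu(J))^2\big\}. \tag{6.2}$$

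*Moreover, $\gamma^2(g)\le4\sum_{j\in J}\nu_j^2/\kappa^2(1,J)$ whenever $0\ne g\in\mathcal L_J$.*

For $\delta=2p^{-\tau}$, inequality (6.2) is (1.2) with the best $\mu$, up to absolute constants. Inequality (6.1) reaches the endpoint $\mu=1$, where (1.2) diverges. It also remains informative when all compatibility constants vanish.

**Remark 2 (No tuning of the Lasso beats the width).** Let $f=ag$ with $a\to\infty$, and let $u$ be a Lasso fit from $z$ with any parameter $\lambda\ge0$. Then $z-u\in\lambda\partial N(u)$. Since $N$ is a polyhedral norm, $\partial N(u)\subseteq\partial N(g)$ once $u/a$ is close to $g$. In that case $\langle z-u,d\rangle\le0$ for all $d\in T(g)$. Consequently,
$$\liminf_{a\to\infty}\inf_\lambda\|u-f\|\ge\sqrt\epsilon\sup_{d\in T(g)}\langle\zeta,d\rangle_+.$$
The right side has mean at least $\sqrt\epsilon\,w(g)/2$. For direct observations, compare [3, 21].

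## 7 Application to Laplace deconvolution

We use the kernel from the simulations of [22], on the half-line:

$$(Qf)(x)=\int_0^xe^{-(x-t)}f(t)\,dt,\qquad\mathcal H_1=\mathcal H_2=L^2(0,\infty).$$

As in [22], the dictionary consists of distinct normalized functions $\varphi_j(x)\propto x^{l_j}e^{-b_jx}$, with integers $l_j\ge0$ and $b_j>0$. We assume no separation. Here $\psi d=d-d'$, so $\|\psi_j\|=1+b_j$ when $l_j=0$. Put

$$S(J)=\sum_{j\in J}(l_j+1)\max(b_j,1/b_j).$$

**Theorem 4.** *Let $\mathcal M$ consist of all nonempty subsets of $\mathcal P$.*

*(i) The estimator $\hat f_{1/2}$ attains (5.1) with*
$$r(J)=C\epsilon\,S^2(J)\big[\log(1/\delta)+\log\log(eS(J))\big].$$

*(ii) If $l_j=0$ for all $j\in J$, then every $r$ attainable for this operator satisfies*
$$r(J)\ge\epsilon q_\delta^2\Big(1+\sum_{j\in J}b_j\Big)^2.$$

For $\delta\le1/8$, the bounds match up to constants and the iterated logarithm on every model of exponentials with $b_j\ge1$. The cost of such a model is governed by $(\sum_{j\in J}\|\psi_j\|)^2$, regardless of $p$ and of the spacing of the exponents.

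The polynomial-time estimator also gains in this example.

**Corollary 2.** *Let $l_j=0$, let $b_1,\dots,b_p$ be the equispaced grid of $[1,B]$ with $B>1$ and $p\ge2$, and take $\nu_j=1+b_j$. With probability at least $1-\delta$,*
$$\|\tilde f-f\|^2\le\inf_{\mathbf t\ge0,\ \|\mathbf t\|_0\le s}\|f_{\mathbf t}-f\|^2+C(s,B)\,\epsilon\log(p/\delta).$$

Neighboring functions $\varphi_j/\nu_j$ are at distance $O(1/p)$. Hence $\beta_\mu^2(J)$ and $1/\lambda_{\min}(2s)$ are at least of order $p^2$, and the fast-rate remainders of [22] and [1] are at least of order $\epsilon p^2\log p$. For direct observations, fast rates over continuous dictionaries were obtained in [5] under a separation condition.

## 8 Discussion

In an inverse problem, the cost of coherence is determined by the atomic norm of differences of competing solutions. Compatibility constants and sparse eigenvalues only bound this cost from above, and they can overstate it without limit.

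The optimality statements have different scopes. Theorem 1 covers all estimators, with the worst operator in $\mathcal Q(\nu)$. Theorem 2 covers each operator, but its converse requires (4.3). Theorem 4 covers all estimators for one operator. We do not claim that $\tilde f$ attains every remainder allowed by Theorem 1, and its numerical constants are larger than those in (1.2).

The proof of Theorem 1(i) uses only a simultaneous bound on the errors of the $p$ empirical coefficients. It therefore applies to discrete observations and to mixture models whenever such a bound is available.

## 9 Proofs

We use Gaussian concentration [17] in the following form. Let $F$ be a $\sigma$-Lipschitz function of a standard Gaussian vector, with median $M$, and let $a>0$. Then $\mathbb P(F\ge M+a)$ and $\mathbb P(F\le M-a)$ are each at most the standard normal tail at $a/\sigma$. Also $\mathbb P(F>\mathbb EF+a)\le e^{-a^2/(2\sigma^2)}$.

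If each of a family of deterministic bounds on a loss holds with probability at least $1-\delta$, then so does their infimum, by continuity of probability. We may therefore fix the comparator in the upper bounds.

For $x\in\mathcal H_1$, $m\in\mathcal L$ and $r\ge0$, expanding the square shows that

$$2\langle x,g-m\rangle\le\|g-m\|^2+R(g)+r\quad\text{for all }g\in\mathcal L \tag{9.1}$$

is equivalent to $\|x\|^2\le\mathcal O_R(m+x)+r$. Hence (9.1) is unchanged when $R$ is replaced by $\bar R$.

The upper bounds rest on Lemma 2 and the lower bounds on Lemma 3.

**Lemma 2.** *Let $z=f_{\mathcal P}+\xi$ and $R(m)\le r<\infty$. If (9.1) holds for $x=\xi/(1-\theta)$, then*
$$\|\hat f_\theta-f\|^2+(2\theta-1)\bar R(\hat f_\theta)\le\|m-f\|^2+r.$$

**Proof of Lemma 2.** Write $u=\hat f_\theta$. The objective in (4.2) minus $(1-\theta)\|\cdot\|^2$ is convex, so
$$\|u-z\|^2+\theta\bar R(u)+(1-\theta)\|u-m\|^2\le\|m-z\|^2+\theta r.$$
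Equivalently,
$$\|u-f\|^2-\|m-f\|^2\le2\langle\xi,u-m\rangle-(1-\theta)\|u-m\|^2-\theta\bar R(u)+\theta r.$$
By (9.1) for $\bar R$, the first term on the right is at most $(1-\theta)\{\|u-m\|^2+\bar R(u)+r\}$. ∎

**Lemma 3.** *If $R$ is attainable for $Q$, then for all $g,g'\in\mathcal L$,*
$$2\sqrt\epsilon\,q_\delta\|\psi(g-g')\|\le\tfrac12\|g-g'\|^2+R(g)+R(g').$$

**Proof of Lemma 3.** Put $d=g-g'$ and $f_\pm=(g+g')/2\pm h$, where $\|Qh\|<\sqrt\epsilon\,q_\delta$. The laws of $y$ under $f_+$ and $f_-$ are at total variation distance less than $1-2\delta$. By (4.1), the closed balls with centers $f_\pm$ and squared radii $\mathcal O_R(f_\pm)$ must intersect. At a common point $u$,
$$2\|h\|^2\le\|u-f_+\|^2+\|u-f_-\|^2\le2\|d/2-h\|^2+R(g)+R(g').$$
Thus $2\langle Qh,\psi d\rangle=2\langle h,d\rangle\le\|d\|^2/2+R(g)+R(g')$. Take the supremum over $h$, using that $\psi d$ lies in the closure of the range of $Q$. ∎

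**Proof of Theorem 1.** (i) Let $\alpha=\sqrt\epsilon\,q_{\delta/(2p)}$. With probability at least $1-\delta$, we have $\sqrt\epsilon|\langle\zeta,\varphi_j\rangle|\le\alpha\nu_j$ for all $j$. Then $\sqrt\epsilon|\langle\zeta,d\rangle|\le\alpha N(d)$ on $\mathcal L$. On this event, **B**$(\alpha)$ gives the hypothesis of Lemma 2 with $\theta=1/2$ and $r=R(m)$, for every $m$ with $R(m)<\infty$.

(ii) By Lemma 3, it suffices to show that $\sup_{Q\in\mathcal Q(\nu)}\|\psi d\|\ge N(d)$. By duality there is $h\in\mathcal L$ with $|\langle h,\varphi_j\rangle|\le\nu_j$ for all $j$ and $\langle h,d\rangle=N(d)$. For $0<c<1$, define on $\mathcal L$
$$\Sigma=(1-c)\,h\otimes h+c\,(\min_j\nu_j^2)\,I.$$
Let $Q$ equal $\Sigma^{-1/2}$ on $\mathcal L$ and any injective compact self-map on $\mathcal L^\perp$. Then $\psi=\Sigma^{1/2}$, so $\|\psi\varphi_j\|\le\nu_j$ and $\|\psi d\|^2\ge(1-c)N^2(d)$. Let $c\to0$. ∎

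**Proof of Theorem 2.** Part (i) is Lemma 2 with $\theta=1/2$ and $\theta=3/4$.

For (ii), fix $m$ with $R(m)<\infty$ and put
$$D(g)=\|g-m\|^2+\bar R(g)+R(m),\qquad X(x)=\sup_{g\ne m}\frac{2\langle x,g-m\rangle_+}{D(g)}.$$
Then $X(x)\le1$ is equivalent to (9.1) with $r=R(m)$. By (4.3), $\bar R$ is attainable, so Lemma 3 gives

$$2\sqrt\epsilon\,\|\psi(g-m)\|/D(g)\le1/q_\delta. \tag{9.2}$$

Let $V$ be a finite-dimensional subspace of the range of $Q$, with orthonormal basis $Qh_1,\dots,Qh_n$. Let $G=\sqrt\epsilon\sum_i\omega_ih_i$, with standard normal $\omega_i$ independent of each other and of $\eta$. Since $\langle h_i,d\rangle=\langle Qh_i,\psi d\rangle$, inequality (9.2) shows that $Y=X(G)$ is a $1/q_\delta$-Lipschitz function of $\omega$. Let $M$ be a median of $Y$. We claim that $M<4$.

Suppose $M\ge4$. Put $t=(2M)^{-1/2}$ and draw $f=m+x$ with $x=tG$. The posterior mean $x_1=\mathbb E(x\mid y)$ is distributed as $t^2(1+t^2)^{-1/2}G$. Therefore
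$$\mathbb P(X(x_1)\le1/2)\ge\mathbb P(Y\le M)\ge1/2.$$
The residual $x-x_1$ is centered Gaussian and independent of the data. So, conditionally on the data and any randomization, $\langle x-x_1,\hat f-m\rangle\le0$ with probability at least $1/2$.

These two events and the event in (4.3) hold together with probability at least $1/4-\delta\ge1/8$. On their intersection,
$$\begin{aligned}\|x\|^2-\mathcal O_R(m+x)&\le2\langle x,\hat f-m\rangle-\|\hat f-m\|^2-\tfrac12\bar R(\hat f)\\&\le\tfrac12D(\hat f)-\|\hat f-m\|^2-\tfrac12\bar R(\hat f)\le R(m).\end{aligned}$$
This means $X(x)\le1$. Hence $\mathbb P(Y\le\sqrt{2M})\ge1/8$. But $M-\sqrt{2M}>1$, so by concentration this probability is less than $\delta\le1/8$. The claim follows.

Concentration now gives $\mathbb P(X(G)\le5)\ge1-\delta$. Choose subspaces $V$ on which the projections of all $\psi\varphi_j$ converge to $\psi\varphi_j$. The projection of $G$ on $\mathcal L$ then converges in law to $\sqrt\epsilon\,\zeta$. The function $X$ depends only on this projection, and $\{X\le5\}$ is closed. Hence $\mathbb P(X(\sqrt\epsilon\,\zeta/5)\le1)\ge1-\delta$, which is **H**$(\epsilon/25,\delta)$. ∎

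**Proof of Corollary 1.** Differences of elements of $\mathcal L_J$ and $\mathcal L_{J'}$ fill $\mathcal L_{J\cup J'}$. On this space the supremum of $4\alpha N(d)-\|d\|^2$ is $4\alpha^2\Gamma(J\cup J')$. Thus **B**$(\alpha)$ is equivalent to $r(J)+r(J')\ge4\alpha^2\Gamma(J\cup J')$ for all pairs. Apply Theorem 1. For the last assertion, use $q_a^2\le2\log(1/a)$ and $q_a^2\sim2\log(1/a)$ as $a\to0$. ∎

**Proof of Lemma 1.** If $\mathbf d$ is supported on $J\cup J'$, one of the two sets carries at least half of $\|\Upsilon\mathbf d\|_1$. Hence $\Gamma(J\cup J')\le\max\{\Gamma_s(J),\Gamma_s(J')\}$, and Corollary 1 applies. Clearly $\Gamma_s(J)\le\Gamma(\mathcal P)<\infty$.

For $\mathbf d\in\mathcal J(1,J)$, we have $N(f_{\mathbf d})\le2\|(\Upsilon\mathbf d)_J\|_1$. This is at most $2\beta_1(J)\|f_{\mathbf d}\|$ when $\beta_1(J)<\infty$. It is also at most $2(\sum_{j\in J}\nu_j^2)^{1/2}\|\mathbf d\|_2$, and $\|\mathbf d\|_0\le2s$ in the definition of $\Gamma_s(J)$. ∎

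**Proof of Theorem 3.** Using $d=Q^*\psi d$ and the representation of $d$ of least Euclidean norm, we get

$$\|d\|\le\|Q\|\,\|\psi d\|\le\|Q\|\,N(d)\le\chi\|d\|,\qquad d\in\mathcal L. \tag{9.3}$$

*Step 1: aggregation.* The noises $\xi_i=z_i-f_{\mathcal P}$ are independent, and each is distributed as $\sqrt{2\epsilon}\,\zeta$. Fix a nonrandom index $k$. By three union bounds, the last one conditional on $z_1$, with probability at least $1-3\delta/4$,
$$|\langle\xi_i,d\rangle|\le\alpha_1N(d)\quad(i=1,2,\ d\in\mathcal L),$$
$$\langle\xi_2,u_l-u_k\rangle\le\rho\|\psi(u_l-u_k)\|\quad(1\le l\le K).$$
We work on this event. By the definition of $r_{\min(k,l)}$, for every $l$,
$$4\langle\xi_2,u_l-u_k\rangle\le4n(u_l-u_k)\le\|u_l-u_k\|^2+r_l+r_k.$$
Let $R(u)=\min\{r_l:u_l=u\}$, with $\min\emptyset=\infty$. The convex envelope description of $\bar R$ shows that $\tilde f$ is $\hat f_{1/2}$ computed from $z_2$ and this $R$. Lemma 2 gives

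$$\|\tilde f-f\|^2\le\|u_k-f\|^2+r_k. \tag{9.4}$$

*Step 2: a bound along the path.* Fix $g\in\mathcal L$ and nonrandom numbers $A,b>0$, $N_0\in\mathbb R$ and $\Lambda\in[\lambda_1,\lambda_K]$. Suppose that a seminorm $W$ satisfies $W(d)\ge2|\langle\xi_1,d\rangle|+4n(d)$ and that, for all $u\in\mathcal L$,

$$W(u-g)\le A\|u-g\|+\Lambda(N(u)-N_0)_+,\qquad N_0-N(u)\le b\|u-g\|. \tag{9.5}$$

Choose $k$ with $\Lambda\le\lambda_k<2\Lambda$. Put $x=\|u_k-g\|$ and $\Delta=(N(u_k)-N_0)_+$. Strong convexity of the Lasso objective, together with $N_0-N(u_k)\le bx-\Delta$, gives
$$\|u_k-f\|^2-\|g-f\|^2\le2\langle\xi_1,u_k-g\rangle-x^2+2\lambda_k\{N(g)-N_0+bx-\Delta\}.$$
Comparing two Lasso objectives shows that $N(u_l)\le N(u_k)$ for $l\ge k$.

In each application below, $W=2|\langle\xi_1,\cdot\rangle|+4n'$, where $n'\ge n$ is one of the seminorms $\rho\|\psi\cdot\|$ and $\alpha_1N$. We assume this form from now on. With $y_l=\|u_l-u_k\|$, the triangle inequality for $n'$ and (9.5) yield
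$$\begin{aligned}2\langle\xi_1,u_k-g\rangle+r_k&\le W(u_k-g)+\max_{l\ge k}\{W(u_l-g)-y_l^2\}\\&\le2Ax+2\Lambda\Delta+\max_{l\ge k}(Ay_l-y_l^2).\end{aligned}$$
Insert both bounds in (9.4). The terms in $\Delta$ have a nonpositive sum because $\lambda_k\ge\Lambda$. Maximizing over $x$ and $y_l$ gives

$$\|\tilde f-f\|^2\le\|g-f\|^2+(A+2\Lambda b)^2+A^2/4+4\Lambda(N(g)-N_0)_+. \tag{9.6}$$

*Step 3: inequality (6.1).* Fix $g\ne0$. Outside a further event of probability at most $\delta/4$,
$$\sup_{d\in T(g)}|\langle\xi_1,d\rangle|\le\sqrt{2\epsilon}\,w(g)+\rho v(g).$$
One of the two choices of $n'$ then gives $W\le A$ on $T(g)$, where
$$A=\min\{2\sqrt{2\epsilon}\,w(g)+6\rho v(g),\ 6\alpha_1\gamma(g)\}.$$
Set
$$N_0=N(g),\qquad b=\sup_{u\ne g}\frac{N(g)-N(u)}{\|u-g\|},\qquad\Lambda=\frac{2A}b.$$
The second inequality in (9.5) holds by definition, and the first is immediate when $N(u)\le N(g)$. Otherwise take $u'$ with $N(u')<N(g)$ and put $c=(N(u)-N(g))/(N(g)-N(u'))$. By convexity, $N((u+cu')/(1+c))\le N(g)$. Hence
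$$W(u-g)\le W\big(u-g+c(u'-g)\big)+cW(u'-g)\le A\|u-g\|+2Ac\|u'-g\|.$$
Optimizing over $u'$ proves (9.5).

We have $b\ge N(g)/\|g\|$, so (9.3) gives $1\le\|Q\|b\le\chi$ and $12\sqrt\epsilon\le\|Q\|A\le6\alpha_1\chi$. Thus $\Lambda\in[24\sqrt\epsilon/\chi,\,12\alpha_1\chi]\subset[\lambda_1,\lambda_K]$. The remainder in (9.6) is at most $26A^2$, which proves (6.1).

*Step 4: inequality (6.2).* Fix $\mu,\mathbf t,J$ with $\beta=\beta_\mu(J)<\infty$. Taking a coordinate vector in the definition of $\beta$ gives $\beta\ge\nu_j\ge1/\|Q\|$ for $j\in J$. If $\mu'>2\chi$, then (9.3) gives $\gamma\le\mu'\beta$ everywhere, and the claim follows from (6.1).

Suppose $\mu'\le2\chi$. Put $g=f_{\mathbf t}$ and $N_0=\|(\Upsilon\mathbf t)_J\|_1-\|(\Upsilon\mathbf t)_{J^c}\|_1$. Given $u$, let $\mathbf t+\mathbf d$ be a representation attaining $N(u)$. Write $D=\|(\Upsilon\mathbf d)_J\|_1$ and $D'=\|(\Upsilon\mathbf d)_{J^c}\|_1$. Then

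$$N(u)-N_0\ge D'-D,\qquad N(u-g)\le D+D'. \tag{9.7}$$

If $D'\le\mu D$, then $D\le\beta\|u-g\|$. If $D'>\mu D$, then $D+D'\le\mu'(D'-D)$. In both cases,
$$N(u-g)\le2\beta\|u-g\|+\mu'(N(u)-N_0)_+,\qquad N_0-N(u)\le\beta\|u-g\|.$$
Choose $n'=\alpha_1N$, so that $W\le6\alpha_1N$. Then (9.5) holds with $A=12\alpha_1\beta$, $b=\beta$ and $\Lambda=6\alpha_1\mu'\in[\lambda_1,\lambda_K]$. Since $N(g)-N_0\le2\|(\Upsilon\mathbf t)_{J^c}\|_1$, inequality (9.6) gives (6.2).

Finally, suppose $\mathbf t$ is supported on $J$ and $N(u)\le N(g)$. Then $N(u)\le N_0$, so (9.7) gives $D'\le D$ and $N(u-g)\le2D$. Hence $\gamma(g)\le2\beta_1(J)$. ∎

**Proof of Theorem 4.** (i) Let $\ell_k(x)=\sqrt2e^{-x}L_k(2x)$, $k\ge0$, be the orthonormal Laguerre functions. They satisfy
$$\ell_k-\ell_k'=2\sum_{i\le k}\ell_i,\qquad\sum_k\langle e^{-bx},\ell_k\rangle\,\omega^k=\frac{\sqrt2}{b+1-(b-1)\omega}.$$
We first show that the Laguerre coefficients on $\mathcal L_J$ decay at a rate depending only on $S(J)$. The argument is of Bernstein–Walsh type, and the resulting scale is that of Newman's inequality [20].

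Let $d=\sum c_k\ell_k\in\mathcal L_J$ and $a_j=(b_j-1)/(b_j+1)$. Differentiating the last identity in $b$ shows that
$$h(\omega):=\sum_kc_k\omega^k=\frac{P(\omega)}{\prod_{j\in J}(1-a_j\omega)^{l_j+1}},\qquad\deg P<\sum_{j\in J}(l_j+1).$$
Put $\Theta(\omega)=\prod_{j\in J}\{(\omega-a_j)/(1-a_j\omega)\}^{l_j+1}$. The function $h/\Theta$ is analytic on $|\omega|\ge1$ and vanishes at infinity. Its mean square on any larger circle is therefore at most its mean square on the unit circle, which is $\|d\|^2$.

Take $S\ge S(J)$ and $\varrho=1+1/S$. Since $(1+|a_j|)/(1-|a_j|)=\max(b_j,1/b_j)\le S$, we have $|a_j|/S\le(1-|a_j|)/2$. So $h$ is analytic on $|\omega|\le\varrho$, and on $|\omega|=\varrho$,
$$\Big|\frac{\omega-a_j}{1-a_j\omega}\Big|\le\frac{\varrho-|a_j|}{1-|a_j|\varrho}\le1+\frac{2\max(b_j,1/b_j)}S.$$
Thus $|\Theta|\le e^2$ on that circle, and $\sum_k\varrho^{2k}c_k^2\le e^4\|d\|^2$.

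Let $\eta_k=\eta(\ell_k-\ell_k')$, which has variance $4(k+1)$. By Cauchy–Schwarz,
$$|\eta(\psi d)|\le e^2Z_S\|d\|,\qquad Z_S^2=\sum_k\varrho^{-2k}\eta_k^2,\qquad\mathbb EZ_S^2=\frac4{(1-\varrho^{-2})^2}\le16S^2.$$
The Lipschitz constant of the Gaussian norm $Z_S$ is at most $(\mathbb EZ_S^2)^{1/2}$. By concentration and a union bound, with probability at least $1-\delta$,
$$Z_{2^i}\le2^{i+2}\Big(1+\sqrt{2\log(2(i+1)^2/\delta)}\Big)\quad\text{for all }i\ge0.$$
Given $J,J'$, choose $i$ with $S(J\cup J')\le2^i\le4\max\{S(J),S(J')\}$. For $d\in\mathcal L_{J\cup J'}$ and $C$ large enough,
$$4\sqrt\epsilon\,\eta(\psi d)-\|d\|^2\le4e^4\epsilon Z_{2^i}^2\le r(J)+r(J').$$
This gives **H**$(4\epsilon,\delta)$, and Theorem 2 applies.

(ii) Differentiation maps $\mathcal L_J$ into itself, with trace $-B_J$, where $B_J=\sum_{j\in J}b_j$. For an orthonormal basis $(e_i)$ of $\mathcal L_J$,
$$\sum_ie_i(0)^2=-2\sum_i\langle e_i,e_i'\rangle=2B_J.$$
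So $d=\sum_ie_i(0)e_i$ satisfies $d(0)=\|d\|^2=2B_J$, and
$$\langle d,\psi d\rangle=\|d\|^2+d(0)^2/2=(1+B_J)\|d\|^2.$$
Hence $\|\psi d\|\ge(1+B_J)\|d\|$. Apply Lemma 3 to $g=cd$ and $g'=0$, and optimize over $c>0$. ∎

**Proof of Corollary 2.** We use Hermite interpolation, as in the moment comparisons of [24]. Constants here depend only on $s$ and $B$.

Let $I=[0,(B-1)/(B+1)]$ and $e_a=\sum_ka^k\ell_k$. Each $u\in\mathcal L$ equals $\int e_a\,d\sigma_u(a)$ for a unique signed measure on $\{a_j\}\subset I$. Moreover,
$$N(u)=\int\nu\,d|\sigma_u|,\qquad\nu(a)=\frac2{(1-a)\sqrt{1-a^2}}.$$
Let $g\ne0$ have $\sigma_g\ge0$ supported on points $x_1,\dots,x_s$. Smaller supports are treated in the same way. Take $u$ with $N(u)\le N(g)$ and put
$$d=u-g,\qquad\sigma=\sigma_u-\sigma_g,\qquad P(a)=\prod_i(a-x_i)^2,\qquad E=\int P\,d|\sigma_u|.$$

The moments of $\sigma$ are the Laguerre coefficients of $d$. So the $\sigma$-integral of a polynomial is bounded by $\|d\|$ times the Euclidean norm of its coefficients. For $F\in C^{2s}(I)$, the Hermite interpolant at the doubled nodes $x_i$ has coefficients bounded by $C\|F\|_{C^{2s}}$, by Newton's formula. Its error is at most $\|F\|_{C^{2s}}P$. Therefore

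$$\Big|\int F\,d\sigma\Big|\le C_1\|F\|_{C^{2s}}(\|d\|+E). \tag{9.8}$$

Since $P\le\nu$ and $N(u)\le N(g)=\int\nu\,d\sigma_g$,
$$E\le\int P\,d\sigma+2\int\nu\,d\sigma_u^-\le\int(P-\nu)\,d\sigma.$$
Write $\nu$ as a fixed polynomial plus a function of $C^{2s}$-norm at most $1/(2C_1)$. Then (9.8) gives $E\le C\|d\|+E/2$, so $E\le2C\|d\|$.

Now apply (9.8) to $F(a)=\sum_k\eta_ka^k$. Its $C^{2s}(I)$-norm has finite mean, and $\int F\,d\sigma=\eta(\psi d)$. Hence $w(g)\le C$ and $v(g)\le C$.

Finally, Cauchy's determinant formula gives
$$\det\Phi=\prod_{i<j}\Big(\frac{b_i-b_j}{b_i+b_j}\Big)^2\ge\Big(\frac{B-1}{2Bp}\Big)^{p^2}.$$
Since $\lambda_+\ge p^{-p}\det\Phi$ and $\|Q\|\le1$, we get $\log(K/\delta)\le C\log(p/\delta)$. Apply (6.1). The case $g=0$ follows by taking a limit. ∎

## References

[1] Abramovich, F., De Canditiis, D., Pensky, M. (2018). Solution of linear ill-posed problems by model selection and aggregation. *Electron. J. Statist.* **12**. arXiv:1710.10921.

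[2] Bellec, P.C. (2016). Aggregation of supports along the Lasso path. arXiv:1602.03427.

[3] Bellec, P.C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

[4] Bellec, P.C., Lecué, G., Tsybakov, A.B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Ann. Statist.* **46**.

[5] Butucea, C., Delmas, J.-F., Dutfoy, A., Hardy, C. (2022). Off-the-grid learning of mixtures from a continuous dictionary. arXiv:2207.00171.

[6] Carlsson, M. (2019). On convex envelopes and regularization of non-convex functionals without moving global minima. *J. Optim. Theory Appl.* **183**.

[7] Cavalier, L., Golubev, Yu. (2006). Risk hull method and regularization by projections of ill-posed inverse problems. *Ann. Statist.* **34**.

[8] Chandrasekaran, V., Recht, B., Parrilo, P., Willsky, A. (2012). The convex geometry of linear inverse problems. *Found. Comput. Math.* **12**.

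[9] Chichignoud, M., Lederer, J., Wainwright, M. (2014). A practical scheme and fast algorithm to tune the Lasso with optimality guarantees. arXiv:1410.0247.

[10] Dai, D., Rigollet, P., Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.* **40**.

[11] Dalalyan, A.S., Hebiri, M., Lederer, J. (2017). On the prediction performance of the Lasso. *Bernoulli* **23**.

[12] Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22**.

[13] Goldenshluger, A., Lepski, O. (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39**.

[14] Gribonval, R., Nielsen, M. (2006). Nonlinear approximation with dictionaries II. Inverse estimates. *Constr. Approx.* **24**.

[15] Gupta, P., Pensky, M. (2016). Solution of linear ill-posed problems using random dictionaries. arXiv:1605.07913.

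[16] Juditsky, A., Nemirovski, A. (2026). Recovering linear images of sparse signals from indirect observations. arXiv:2609.06182.

[17] Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* American Mathematical Society.

[18] Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. *Proc. COLT.*

[19] Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Math.* **1738**. Springer.

[20] Newman, D.J. (1976). Derivative bounds for Müntz polynomials. *J. Approx. Theory* **18**.

[21] Oymak, S., Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* **16**.

[22] Pensky, M. (2016). Solution of linear ill-posed problems using overcomplete dictionaries. *Ann. Statist.* **44**. arXiv:1408.3386.

[23] Rigollet, P., Tsybakov, A.B. (2011). Exponential screening and optimal rates of sparse estimation. *Ann. Statist.* **39**.

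[24] Wu, Y., Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**.
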